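# A Sharp Threshold for Few-Round Clustering of Linear Systems with One Distinguished Mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-shot clustering of dynamical systems compares the leading eigenvectors of local covariance matrices. We ask whether longer messages or more rounds can succeed with fewer trajectories. We consider a fixed number of $n$-dimensional Gaussian linear systems, each with a number of rollouts proportional to $n$. The dynamics are isotropic except along one random direction, which is shared within a cluster. Above an explicit spectral threshold, comparing eigenvectors recovers the clusters in one round. We prove that below it, the transcript of *every* protocol with $n^{2-\varepsilon}$-bit messages and $o(\log n)$ rounds is asymptotically independent of the cluster labels. Messages may be arbitrary functions of the data, and the data may be reused in every round. If each system is below the threshold but the pooled data of each cluster are above it, the optimal number of rounds with $b$-bit messages is $\Theta(\log(n^2/b))$ for $n\log^5n\le b\le n^2/\log^{21}n$.

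## I. Introduction

Systems with the same dynamics can pool their data to identify a common model [2], but they must first find each other. Training-based methods do this by repeatedly exchanging model updates with order $n^2$ entries, where $n$ is the state dimension [3]. Ali, Maity and Arafa [1] propose a much cheaper alternative, in which each system publishes a few leading eigenvectors of its terminal-state sample covariance.

Their guarantee requires each system to have enough rollouts to estimate its own eigenspace. Collaboration matters most when this fails. Is the requirement a weakness of eigenvector messages, or is it the price of clustering in few rounds with short messages? For a basic family of dynamics, we show that it is the price, including the leading constant.

**Related Work.** Chen and Poor [4] cluster short trajectories with centralized data. The point at which a sample eigenvector becomes informative is the Baik–Ben Arous–Péché transition [5], [6]. Garber, Shamir and Srebro [7] study distributed eigenvector estimation and prove lower bounds for particular averaging rules. The closest results to ours restrict how the data are accessed: logarithmic lower bounds for matrix–vector queries [8], and quadratic lower bounds for linear sketches of the spectral norm [9].

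For arbitrary messages, Dudeja and Hsu [10] prove tradeoffs for tensor estimation. At order two and linear sample size, their bound on passes times memory is of order $n$, the size of one vector. The detection bounds in [11], [12] concern sparse structure. We know of no earlier result that excludes few-round, subquadratic protocols for deciding whether systems share a dense mode. A lower bound for estimation would not settle this, since the labels can be found from messages far too short to describe the mode (Theorem 1(a)).

Our results concern a fixed number of systems from the one-mode family of Section II. They are governed by a signal-to-noise ratio $\mathsf{snr}$, proportional to the number of rollouts per system.

- **A lower bound for all protocols.** If $\mathsf{snr}<1$, then $n^{2-\varepsilon}$-bit messages and $o(\log n)$ rounds cannot decide whether two systems share their dynamics with nonvanishing advantage (Theorem 2). A bounded number of rounds requires $\Omega(n^2/\log^{20}n)$ bits. This is the main result.
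- **Optimality of eigenvector comparison.** If $\mathsf{snr}>1$, one round with a constant number of bits suffices, given shared randomness (Theorem 1). For terminal states, the statistic used is the leading eigenvector of [1].
- **The cost of going below the threshold.** If all clusters have at least $m$ members and $1/m<\mathsf{snr}<1$, then $\Theta(\log(n^2/b))$ rounds are necessary and sufficient for $n\log^5n\le b\le n^2/\log^{21}n$ (Corollary 1).

The upper bounds use standard tools. The lower bound adapts three earlier ideas. We refine messages into well-behaved pieces, as in density-restoring partitions [13] and entropic regularity lemmas [14]. We estimate a function from a random subspace, as in [15]. We propagate a bound at all scales from one message to the next, as in streaming lower bounds for Max-Cut [16], [17].

**Notation and Organization.** Positive constants $c,C$ may change between lines. They depend only on the fixed model parameters, never on $n$, the protocol or the round, and $n$ is assumed large. We write $\mathrm{KL}$ for relative entropy, $d_{\rm TV}$ for total variation, and $\mu f=\int f\,d\mu$. Section II gives the model, Section III the protocols, and Section IV the analysis. Section V concludes.

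## II. System Model

There are $M$ systems, divided into clusters by an unknown partition $\mathcal C$. A system in cluster $k$ evolves as
$$x_{t+1}=A_kx_t+B_ku_t+w_t,\qquad t=0,\dots,T-1 .$$
The vectors $x_0,u_t,w_t\in\mathbb R^n$ are independent centered Gaussians with covariances $\sigma_x^2I,\sigma_u^2I,\sigma_w^2I\succ0$. We take
$$A_k=a_0I+(a_1-a_0)v_kv_k^\top,\qquad B_k=\beta_0I+(\beta_1-\beta_0)v_kv_k^\top, \tag{1}$$
where the $v_k$ are independent uniform unit vectors. The scalars, $T$ and $M$ are fixed and known. Stability is not required.

We assume that the terminal variance is larger along $v_k$ than in the orthogonal directions. These instances are favorable in the sense of [1]: the eigengap is constant, and the leading eigenvectors of different clusters are asymptotically orthogonal.

Each system collects $N$ independent rollouts, with $N/n\to\alpha\in(0,\infty)$. From each rollout it records a fixed list of $p$ states and inputs that includes $x_T$. The list may be $x_T$ alone, as in the clustering stage of [1], or the entire rollout.

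In an orthonormal basis containing $v_k$, the dynamics split into independent scalar systems. Let $\Gamma_1$ and $\Gamma_0$ be the $p\times p$ covariances of the record along $v_k$ and along any other basis vector. Let $\theta_1\ge\dots\ge\theta_p>-1$ be the eigenvalues of $\Gamma_0^{-1/2}\Gamma_1\Gamma_0^{-1/2}-I$. Our assumption gives $\theta_1>0$. A known invertible linear map turns the records into independent vectors
$$y_{l,q}\sim\mathcal N(0,I+\theta_qv_kv_k^\top),\qquad l\le N,\ q\le p. \tag{2}$$
Define
$$\mathsf{snr}=\alpha\sum_q\theta_q^2,\qquad d_q=\frac{\theta_q}{1+\theta_q},\qquad W=\frac1n\sum_{l,q}d_q\,y_{l,q}y_{l,q}^\top . \tag{3}$$
The likelihood of a unit direction $v$ is proportional to $\exp(\frac n2v^\top Wv)$. If only $x_T$ is recorded, $W$ is a positive multiple of its sample covariance.

An *$(R,b)$-protocol* has $R$ rounds. In each round, every system sends $b$ bits to a server. A message may be any measurable function of that system's records, shared and private randomness, and all messages from earlier rounds. Computation and downlink communication are free. The transcript consists of the messages and the shared randomness.

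## III. Eigenspace-Based Clustering Protocols

Let $W^{(i)}$ be the matrix (3) of system $i$. The first protocol compares eigenvectors as in [1], but thresholds their alignment directly and compresses them by random hyperplanes [18].

**Algorithm 1 (one round).**
1. System $i$ computes a leading unit eigenvector $\hat v_i$ of $W^{(i)}$.
2. It sends the signs of the inner products of $\hat v_i$ with $b$ shared Gaussian vectors.
3. The server links two systems if their fraction of agreeing signs differs from $1/2$ by more than a small constant.

The second protocol is a block power method. It uses a lower bound $m$ on the cluster sizes.

**Algorithm 2 (several rounds).** Each system withholds $\lceil\sqrt n\rceil$ rollouts from $W^{(i)}$. Steps 1–3 run in parallel for every set $\mathcal I$ of $m$ systems.
1. Draw a shared $n\times\mathsf k$ Gaussian matrix $U$, where $\mathsf k=\lfloor b/(Cn\log n)\rfloor$.
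2. In each round, every $i\in\mathcal I$ sends $W^{(i)}U$ with $O(\log n)$ bits per entry. The server sets $U\leftarrow(\sum_{i\in\mathcal I}W^{(i)}+C'I)U/(2C')$ for a large constant $C'$.
3. Let $\hat v_{\mathcal I}$ be the leading left singular vector of the final $U$. Every system reports the average of $\langle\hat v_{\mathcal I},y_{l,1}\rangle^2$ over its withheld rollouts.
4. The server links two systems if all their reports agree within $n^{-1/8}$.

## IV. Theoretical Analysis

### A. The Local Spectral Threshold

The first lemma is a standard outlier calculation; compare [6], [19].

**Lemma 1 (Local spectrum).** *The following hold with probability tending to one.*

*(a) If $\mathsf{snr}<1$, there is $z$ such that $G=(zI-W)^{-1}$ satisfies $\operatorname{tr}G=n$ and $\kappa^{-1}I\preceq G\preceq\kappa I$, for a constant $\kappa\ge2$.*

*(b) If $\mathsf{snr}>1$, the two largest eigenvalues of $W$ differ by at least $c$, and its leading unit eigenvector satisfies $\langle\hat v,v_k\rangle^2\ge c$.*

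*Proof.* Take $v_k=e_1$ and write $W=\begin{pmatrix}W_{11}&\xi^\top\\ \xi&W_0\end{pmatrix}$. Its norm is at most $C$ with probability tending to one. For $0<g<1/d_1$, put
$$t_q(g)=\frac{d_qg}{1-d_qg},\qquad z(g)=\frac1g\Big(1+\alpha\sum_qt_q(g)\Big).$$
Each $t_q$ has the sign of $\theta_q$, grows in absolute value, and satisfies $t_q(1)=\theta_q$. Let $g_*$ solve $\alpha\sum_qt_q(g_*)^2=1$. Then $z$ decreases on $(0,g_*)$.

We use the Marchenko–Pastur law and the absence of outliers, for weights of either sign [20, Sec. 2.1 and Thm. 2.9]. They give $\lambda_{\max}(W_0)\to z(g_*)$ and, for $g<g_*$, $n^{-1}\operatorname{tr}(z(g)I-W_0)^{-1}\to g$ in probability.

Let $y'$ be $y_{l,q}$ without its first coordinate. The Sherman–Morrison formula gives $n^{-1}y'^\top(z(g)I-W_0)^{-1}y'\to g/(1-d_qg)$. The first coordinates are independent of the others. Given the others, $\xi^\top(z(g)I-W_0)^{-1}\xi$ is a Gaussian quadratic form with variance $O(1/n)$, so it converges to $\alpha\sum_q\theta_qt_q(g)$. Since $W_{11}\to\alpha\sum_q\theta_q$,
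$$z(g)-W_{11}-\xi^\top(z(g)I-W_0)^{-1}\xi\ \to\ \frac1g\Big(1-\alpha\sum_q\theta_qt_q(g)\Big). \tag{4}$$

If $\mathsf{snr}<1$, then $g_*>1$ and the limit is positive at some $g_1\in(1,g_*)$. Hence $W\prec z(g_1)I$. By interlacing, the solution $z>\lambda_{\max}(W)$ of $\operatorname{tr}(zI-W)^{-1}=n$ converges to $z(1)>z(g_1)$. This proves (a).

If $\mathsf{snr}>1$, then $g_*<1$ and $\alpha\sum_q\theta_qt_q(g_*)>1$. The limit in (4) changes sign at some $g_0<g_*$, so $\lambda_{\max}(W)\to z(g_0)>z(g_*)$. Interlacing gives the gap. Finally, $\langle\hat v,e_1\rangle^{-2}=1+\|(\lambda_{\max}(W)I-W_0)^{-1}\xi\|^2\le C$. ∎

**Theorem 1 (Achievability).** *Consider the model of Section II.*

*(a) If $\mathsf{snr}>1$, Algorithm 1 with $b=\lceil C\log(M/\delta)\rceil$ recovers $\mathcal C$ with probability at least $1-\delta-o(1)$.*

*(b) Suppose that every cluster has at least $m$ members, $m\cdot\mathsf{snr}>1$, and $n\log^2n\le b\le n^2$. Then Algorithm 2 recovers $\mathcal C$ with probability $1-o(1)$ in $O(\log(n^2/b)+\log\log n)$ rounds.*

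*Proof.* (a) Given the directions, the parts of the $\hat v_i$ orthogonal to their own cluster directions are independent and rotationally invariant. By Lemma 1(b), $|\langle\hat v_i,\hat v_j\rangle|$ is at least $c-o_P(1)$ within a cluster and is $o_P(1)$ across clusters. Each pair of signs disagrees with probability $\arccos\langle\hat v_i,\hat v_j\rangle/\pi$. Apply Hoeffding's inequality and a union bound.

(b) Let $\mathcal I$ lie in cluster $k$. Lemma 1(b) applies to its pooled matrix. The iteration matrix is a positive semidefinite contraction whose top two eigenvalues satisfy $\lambda_1-\lambda_2\ge c$. After $R$ steps, the leading component of $U$ has norm $(1+o_P(1))\lambda_1^R\sqrt{\mathsf k}$, and the remainder has spectral norm at most $3\lambda_2^R\sqrt n$. The stated number of rounds makes the remainder negligible. Rounding errors accumulate at most linearly, and $\lambda_1^R\ge n^{-C}$, so $O(\log n)$ bits per entry suffice.

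Thus $\langle\hat v_{\mathcal I},v_k\rangle^2\ge c$, while $\hat v_{\mathcal I}$ is independent of the other directions. For every $\mathcal I$, a member of cluster $k'$ reports $1+\theta_1\langle\hat v_{\mathcal I},v_{k'}\rangle^2+O_P(n^{-1/4})$. Step 4 therefore links exactly the right pairs. ∎

### B. A Gaussian Representation of One Cluster

From now on, $\mathsf{snr}<1$. We use four standard facts. For $S\subseteq SO(n)$, let $|S|$ be its Haar measure, and write $O\sim S$ for Haar measure conditioned on $S$.

**(F1) Transport.** Any law $\nu$ on $SO(n)$ can be coupled with Haar measure so that $\mathbb E\|O-O'\|_F^2\le(C/n)\mathrm{KL}(\nu\|\mathrm{Haar})$. This follows from the logarithmic Sobolev inequality [21, Thm. 5.16] and [22]. In particular, any two sets satisfy $\operatorname{dist}(S,S')^2\le(C/n)\log(1/(|S||S'|))$.

**(F2) Hypercontractivity.** Let $X,X'$ be jointly Gaussian with canonical correlations at most $\rho<1$. For $f,f'\ge0$, the inequalities of Nelson [23] and Borell [24] give
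$$\|\mathbb E[f(X)|X']\|_2\le\|f(X)\|_{1+\rho^2},\qquad \mathbb E\log\mathbb E[f(X)|X']\ge\log\|f(X)\|_{1-\rho^2}.$$
If $\rho\le1/2$, Borell's inequality also gives $\mathbb E[f(X)^2f'(X')^2]\ge(\mathbb Ef(X))^2(\mathbb Ef'(X'))^2$.

**(F3) Gaussian divergences.** Let $\nu=\mathcal N(0,V)$ and $\nu'=\mathcal N(0,V')$, with spectra in $[c,C]$. For some constant $c'>0$, both $\mathrm{KL}(\nu\|\nu')$ and $\log\|d\nu/d\nu'\|_{L^{1+c'}(\nu')}$ are at most $C\|V-V'\|_F^2$. Indeed, each is a sum over the eigenvalues of $V'^{-1}V$ of a smooth function vanishing to second order at $1$.

**(F4) Coarsening.** Let $Z$ and $Z'$ be the densities of $P$ with respect to $Q$ on a $\sigma$-field and on a smaller one. Then $\mathbb E_P[Z'/Z]\le1$, so $P(Z'>e^xZ)\le e^{-x}$. In particular, $P(Z<e^{-x})\le e^{-x}$.

**Lemma 2 (Radial estimates).** *Let $\operatorname{tr}V=n$ and $cI\preceq V\preceq CI$. Let $p_V$ be the density of $\|y\|^2$ for $y\sim\mathcal N(0,V)$. Then $p_V\le C/\sqrt n$ everywhere and $p_V\ge c/\sqrt n$ on $[n,n+1]$. If $\bar\nu$ is the Haar average of $\mathcal N(0,OVO^\top)$, then every $\phi:\mathbb R^n\to[0,1]$ with standard Gaussian mean $\bar\phi$ satisfies*
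$$\bar\nu\phi\le C(\bar\phi+e^{-n})^c .$$

*Proof.* The characteristic function of $(\|y\|^2-n)/\sqrt n$ is bounded in modulus by $(1+ct^2)^{-1}$. It equals $\exp(-t^2\operatorname{tr}V^2/n)+o(1)$ locally uniformly. Fourier inversion gives both density bounds.

The density of $\bar\nu$ with respect to $\mathcal N(0,I)$ is $(p_V/p_I)(\|y\|^2)$. For $0\le x\le n/4$, the formula for the chi-square density bounds this ratio by $Ce^{Cx}$ on $\{|\|y\|^2-n|\le\sqrt{nx}\}$. By Bernstein's inequality, the complement has $\bar\nu$-probability at most $2e^{-cx}$. Hence $\bar\nu\phi\le Ce^{Cx}\bar\phi+2e^{-cx}$. Take $x$ to be a small multiple of $\min\{n,\log(1/\bar\phi)\}$. ∎

We first compare two situations: all $M$ systems share one direction, or all have independent directions. In the second, the data of system $i$ can be represented as $O_iX_i$. Here $X_i$ is a copy of those data and $O_i$ is an independent Haar rotation. Let $W_i$ be the matrix (3) of $X_i$. The first situation is obtained by reweighting with
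$$\int\prod_{i=1}^M\frac{\exp(\frac n2v^\top O_iW_iO_i^\top v)}{\int\exp(\frac n2v'^\top W_iv')\,dv'}\,dv,$$
where $dv$ is the uniform law on the sphere. This integrates to one over $O=(O_1,\dots,O_M)$, so the $X_i$ have the same law in both situations.

Fix $X_i$ satisfying Lemma 1(a), with matrices $G_i$. The input of system $i$ is now $O_i$. Under a shared direction, the density of $O$ is proportional to
$$\int\prod_i\exp\Big(-\frac n2v^\top O_iG_i^{-1}O_i^\top v\Big)dv. \tag{5}$$

We embed (5) in a Gaussian space. Put $\tau=1/(2\kappa)$ and
$$H_i=O_i(G_i-\tau I)O_i^\top/(1-\tau).$$
This matrix has trace $n$ and spectrum in $[c,C]$. Under a reference law $Q$, let the $O_i$ be independent Haar rotations. Independently, let $\omega_0,g_1,\dots,g_M$ be independent standard Gaussian vectors in $\mathbb R^n$, and set
$$\omega_i=\sqrt{1-\tau}\,\omega_0+\sqrt\tau\,g_i,\qquad\omega=(\omega_0,\dots,\omega_M).$$
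Choose a constant $s_0\in(0,1/2]$ with $\operatorname{Cov}(\omega)\succeq2s_0I$. We may then write $\omega=\zeta(s_0)+\omega^\flat$, where $\zeta=(\zeta_0,\dots,\zeta_M)$ is a standard Brownian motion on $[0,s_0]$ and $\omega^\flat$ is an independent Gaussian vector. By convention, $\zeta(1)=\omega$.

Define
$$\ell_i=\frac{d\mathcal N(0,H_i)}{d\mathcal N(0,I)}(\omega_i)\quad(i\ge1),\qquad \ell_0=c_n\mathbf 1\{n\le\|\omega_0\|^2\le n+1/n\},$$
$$P=\Big(\prod_{j=0}^M\ell_j\Big)Q,\qquad Q_i=\ell_iQ,$$
where $c_n$ normalizes $P$.

Given $\omega_0$ and $O_i$, the $Q$-mean of $\ell_i$ is the density of $\mathcal N(0,O_iG_iO_i^\top)$ with respect to $\mathcal N(0,I)$, evaluated at $\omega_0$. The law of $O$ under $P$ therefore agrees with (5) up to a factor $1+O(1/n)$. Averaging also over $O_i$ gives $(p_{G_i}/p_I)(\|\omega_0\|^2)$, which lies in $[c,C]$ on the support of $\ell_0$. Consequently,
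$$c_n\le Cn^{3/2},\qquad \mathbb E_Q\Big[\prod_{0\le j\le M,\,j\ne i}\ell_j\ \Big|\ \omega_i,O_i\Big]\le n^2 . \tag{6}$$

Under $Q_i$, the rotations are still independent and Haar. Given them, $(\omega,\zeta)$ is Gaussian, and any two of its subvectors satisfy
$$\operatorname{Cov}_{Q_i}(X,X')=\operatorname{Cov}_Q(X,X')+\operatorname{Cov}_Q(X,\omega_i)(H_i-I)\operatorname{Cov}_Q(\omega_i,X'). \tag{7}$$
Let the subscript $-i$ omit block $i$. Under $Q_i$, the path $\zeta_{-i}$ remains a Brownian motion independent of $(O,\omega^\flat_{-i})$. Given $O$, we have $\omega^\flat_{-i}\sim\mathcal N(0,V(O_i))$. The matrix $V(O_i)$ has spectrum in $[c,C]$ and is $C$-Lipschitz in $O_i$ for the Frobenius norm.

### C. Estimates for a Single System

Fix a system $i$. In this subsection, $O$ denotes a value of its rotation. The first estimate limits what a large set of inputs reveals about $\zeta(s)$.

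**Lemma 3 (Large sets).** *Let $0<s\le1$ and $\nu_O=\mathcal N(0,I+s(H_i(O)-I))$. If $|S|\ge e^{-\mathsf B}$ with $\mathsf B\ge n$, then every $\phi$ as in Lemma 2 satisfies*
$$\mathbb E_{O\sim S}\,\nu_O\phi\le Ce^{Cs^2\mathsf B/n}(\bar\phi+e^{-n})^c.$$

*Proof.* Let $\bar\nu$ be the Haar average of $\nu_O$. The set $S'=\{O:\nu_O\phi\le2\bar\nu\phi\}$ has measure at least $1/2$. By (F1), the points at squared distance greater than $C\mathsf B/n$ from $S'$ have measure at most $e^{-2\mathsf B}$. They form at most an $e^{-n}$ fraction of $S$. At any other point, Hölder's inequality and (F3) give $\nu_O\phi\le e^{Cs^2\mathsf B/n}(2\bar\nu\phi)^c$. Apply Lemma 2. ∎

Largeness is not enough when data are reused. A system could conceal information in one message that becomes decisive after the others reply. We prevent this by making it reveal more. Put
$$J=\log^4n,\qquad D=\lfloor c_0n/J^2\rfloor .$$
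Let $\mu_O$ be the law of a matrix with $D$ independent $\mathcal N(0,V(O))$ columns, and let $\mu_S=\mathbb E_{O\sim S}\mu_O$. For a small constant $c_0$, convexity, (F1) and (F3) give
$$\mathrm{KL}(\mu_S\|\mu_{SO(n)})\le\frac{CD}{n}\log\frac1{|S|}\le\frac1{2J^2}\log\frac1{|S|}. \tag{8}$$
Call $S$ *regular* if every $S'\subseteq S$ of relative measure $\varrho\ge e^{-n}$ satisfies
$$\mathrm{KL}(\mu_{S'}\|\mu_S)\le J^{-2}\big(2+\log(1/\varrho)\big).$$
By (8), $SO(n)$ is regular.

**Lemma 4 (Regular sets).**

*(a) For $\mathsf B\ge1$, every measurable set can be partitioned into finitely many regular sets of measure at least $e^{-4\mathsf B}$ and a remainder of measure less than $e^{-\mathsf B}$.*

*(b) Let $S$ be regular, $\psi\ge0$, $\mu_S\psi=1$ and $h(O)=\mu_O\psi$. For every $\Delta\ge0$,*
$$\mathbb E_{O\sim S}\Big[h\,\mathbf 1\Big\{\mu_O\log\psi\ge\log h-\Delta,\ \ 2\Delta+\tfrac2J<\log h\le\tfrac n2\Big\}\Big]\le e^{-J}.$$

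*Proof.* (a) Let $\Psi(S)=J^2\mathrm{KL}(\mu_S\|\mu_{SO(n)})+\log|S|$. By (8), $\log|S|\le\Psi(S)\le\frac12\log|S|$. While the remaining set has measure at least $e^{-\mathsf B}$, remove a subset $S$ that maximizes $\Psi$ among its subsets up to $e^{-n}$. Then $\Psi(S)\ge-2\mathsf B$, so $|S|\ge e^{-4\mathsf B}$ and the process terminates.

Split such an $S$ into $S'$ and $S''$, with relative measures $\varrho$ and $1-\varrho$. Near-maximality and the chain rule give
$$e^{-n}\ge\varrho\Psi(S')+(1-\varrho)\Psi(S'')-\Psi(S)\ge J^2\varrho\,\mathrm{KL}(\mu_{S'}\|\mu_S)-\varrho\log(e/\varrho).$$
Hence $S$ is regular.

(b) Suppose $\mu_O\log\psi\ge x$ on $S'\subseteq S$. The variational formula for relative entropy gives $x\le\mathrm{KL}(\mu_{S'}\|\mu_S)$. Thus $S'$ has relative measure at most $\max\{e^{2-J^2x},e^{-n}\}$.

Apply this to the slices of the event on which $x_j<\log h-\Delta\le x_j+1$, where $x_j=\Delta+2/J+j$ and $j\ge0$. On such a slice, $h\le\min\{e^{2x_j+1},e^{n/2}\}$. The expectation is at most $\sum_je^{3-(J^2-2)x_j}+ne^{-n/2}\le e^{-J}$. ∎

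To use part (b), we need an unbiased estimator $\psi$ whose logarithm has small bias. The next lemma constructs one from bounds on a likelihood ratio at several noise levels.

**Lemma 5 (Estimation from a random subspace).** *Let $Y\sim\mathcal N(0,V)$ with $cI\preceq V\preceq CI$, and let $\zeta$ be an independent standard Brownian motion. Let $1\ge\sigma_1>\sigma_2>\dots>\sigma_{\min}>0$ have consecutive ratios at most $3$, with $\sigma_1\ge c$. Let $\sigma_{\min}^{-2}\le L=o(D)$.*

*Put $\eta=Y+\zeta(\sigma_1)$. Let $F\ge0$ satisfy $\mathbb EF(\eta)=1$, let $\tilde P$ be the law reweighted by $F(\eta)$, and let $\Phi_l=\mathbb E[F(\eta)|\zeta(\sigma_l)]$. Assume*
$$\tilde P(F(\eta)>e^L)+\sum_l\tilde P(\Phi_l>e^{L\sigma_l^2})\le1/n. \tag{9}$$
*Let $\Xi$ have $D$ independent columns distributed as $Y$, and let $\epsilon$ be uniform on $\{\pm D^{-1/2}\}^D$, independently of each other and of $\zeta$. Then $\psi(\Xi)=\mathbb E[F(\Xi\epsilon+\zeta(\sigma_1))|\Xi]$ has mean one, and*
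$$\mathbb E\log\psi(\Xi)\ge-C(\gamma+\gamma^2+1/n),\qquad\gamma=L\sigma_{\min}/\sqrt D .$$

*Proof.* The mean is one because $\Xi\epsilon$ has the law of $Y$.

*Truncation.* Let $E_l=\{\Phi_l\le e^{L\sigma_l^2}\}$. Set $f(\eta)=F(\eta)$ if $F(\eta)\le e^L$ and $\Pr(E_l|\eta)\ge1/2$ for all $l$. Set $f(\eta)=0$ otherwise. Reweighting preserves conditional laws given $\eta$, so (9) gives $1-2/n\le\mathbb Ef\le1$.

*Noise stability.* Let $\mathrm{St}(t)=\mathbb E[f(\eta)f(\eta_t)]$, where $\eta_t$ is a $t$-correlated copy of $\eta$. The Hermite expansion gives $\mathrm{St}(t)\le\mathrm{St}(|t|)$.

Suppose that $t\ge0$ and $t\operatorname{Cov}(\eta)\preceq\sigma_lI/4$. Work in an eigenbasis of $V$. In a coordinate where $\eta$ has variance $\lambda$, let $\eta'$ be that coordinate of $\zeta(t\lambda)$. Then $\chi=\mathbb E[f|\eta']$ satisfies $\mathbb E\chi^2=\mathrm{St}(t)$. Given $\eta$, the squared correlation of $\eta'$ and $\zeta(\sigma_l)$ in this coordinate is
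$$\frac{t\lambda(\lambda-\sigma_l)}{\sigma_l(\lambda-t\lambda)}\le\frac14 .$$
By (F2), $\mathbb E[\chi|\eta]^2\le4\mathbb E[\chi^2\mathbf 1_{E_l}|\eta]$ wherever $f>0$. Cauchy–Schwarz and the Markov property now give
$$\mathrm{St}(t)^2=\big(\mathbb E[f\,\mathbb E[\chi|\eta]]\big)^2\le4\mathbb E[F\chi^2\mathbf 1_{E_l}]=4\mathbb E[\Phi_l\chi^2\mathbf 1_{E_l}]\le4e^{L\sigma_l^2}\,\mathrm{St}(t).$$

For $t\ge\sigma_{\min}$, use the smallest admissible $\sigma_l$, which is at most $Ct$. If none is admissible, then $t\ge c$ and we use $\mathrm{St}(t)\le\mathbb Ef^2\le e^L$. In both cases, $\mathrm{St}(t)\le e^{CLt^2}$.

For $t=x\sigma_{\min}$ with $0\le x<1$, let $f_*$ be the Ornstein–Uhlenbeck smoothing of $f$ at correlation $\sqrt{\sigma_{\min}}$. Then $\mathbb Ef_*\le1$ and $\mathbb Ef_*^2=\mathrm{St}(\sigma_{\min})$. By (F2) and Hölder's inequality, $\mathrm{St}(t)\le\|f_*\|_{1+x}^2\le\mathrm{St}(\sigma_{\min})^{2x/(1+x)}$. Altogether,
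$$\mathrm{St}(t)\le\exp\big(CL(\sigma_{\min}|t|+t^2)\big),\qquad|t|\le1. \tag{10}$$

*Lower tail.* Obtain $\Xi'$ by adding independent $\mathcal N(0,\sigma_1)$ noise to the entries of $\Xi$. Put $\hat f=\mathbb E_\epsilon f(\Xi'\epsilon)$, so that $\mathbb E\hat f=\mathbb Ef$. For an independent copy $\epsilon'$, the variable $\sqrt D\langle\epsilon,\epsilon'\rangle$ is sub-Gaussian with parameter one. Since $L=o(D)$ and $L/D\le\gamma^2$, (10) yields
$$\mathbb E\hat f^2=\mathbb E\,\mathrm{St}(\langle\epsilon,\epsilon'\rangle)\le e^{C(\gamma+\gamma^2)} .$$
The squared canonical correlations of $\Xi$ and $\Xi'$ are at most $1-c_1$ for a constant $c_1\in(0,1)$. Also, $\psi\ge\mathbb E[\hat f|\Xi]$. By (F2) and Hölder's inequality,
$$\mathbb E\log\psi\ge\frac1{c_1}\log\mathbb E\hat f^{c_1}\ge\frac1{c_1}\log\frac{(\mathbb E\hat f)^{2-c_1}}{(\mathbb E\hat f^2)^{1-c_1}} .$$
This gives the claim. ∎

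### D. Propagation Through One Message

Consider a deterministic protocol on the inputs $O_i$, with one $b$-bit message per *turn* in a fixed speaking order, where $b\ge n\log^5n$. A transcript confines each $O_j$ to a set $S_j$, its *cell*. Under $Q$, given the transcript, the $O_j\sim S_j$ are independent.

We augment the protocol as follows. Put $\mathsf B_r=12^rb$. At turn $r+1$, the possible messages split the speaker's cell into at most $2^b$ sets. Partition each by Lemma 4(a) with $\mathsf B=3\mathsf B_r$. The speaker also announces its piece, and the protocol aborts if that piece is a remainder.

Call a transcript *live* if no abort has occurred. By induction, all cells of a live transcript after $r$ turns are regular and have measure at least $e^{-\mathsf B_r}$. Each turn aborts with $Q$-probability at most $2^be^{-2\mathsf B_r}\le e^{-b}$.

Let $L_0=b/n$. Choose $s_*$ of the form $s_02^{-j}$ with $J\le L_0s_*^2<4J$, and put $\mathcal S=\{s_0,s_0/2,\dots,s_*\}$. For the current augmented transcript $\Pi$, let $Z_s$ be the density of $P$ with respect to $Q$ on $(\zeta(s),\Pi)$. Our invariant is
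$$\mathcal H(L,\delta):\qquad P\big(\Pi\text{ live},\ Z_s>e^{Ls^2}\big)\le\delta\quad\text{for all }s\in\mathcal S\cup\{1\}.$$
The exponent $s^2$ is essential. A transcript that revealed a single strongly correlated vector would make $\log Z_s$ linear in $s$.

The empty transcript satisfies $\mathcal H(CL_0,2e^{-J})$. To see this, write $Z_1=\ell_0\prod_{j\ge1}\bar\ell_j(\omega_j)$, where $\bar\ell_j$ is the Haar average of $\ell_j$. By (6), Lemma 2 and Markov's inequality,
$$P(\bar\ell_j>e^x)\le n^2Q_j(\bar\ell_j>e^x)\le Cn^2(e^{-x}+e^{-n})^c.$$
Hence $P(Z_1>e^{CJ})\le e^{-J}$. Now use (F4) and $L_0s^2\ge J$.

**Lemma 6 (One turn).** *Suppose that $\mathcal H(L,\delta)$ holds after $r$ turns, where*
$$12^{r+1}L_0\le L\le\sqrt{L_0n/J^5},\qquad e^{-J}\le\delta\le e^{-J/2}.$$
*Let $i$ be the next speaker. Then*
$$\mathbb E_P\Big[\mathbf 1_{\Pi\text{ live}}\ d_{\rm TV}\big(P(O_i\in\cdot\,|\Pi),\,Q(O_i\in\cdot\,|\Pi)\big)\Big]\le C/J. \tag{11}$$
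*Moreover, $\mathcal H(C_1L,e^{C\log^2n}\delta)$ holds after the turn, for any sufficiently large constant $C_1$.*

*Proof.* The assumptions give $L\le n/J^5=o(D)$ and $Ls^2\ge J$ for $s\in\mathcal S$. Failure probabilities below refer to $P$, restricted to live transcripts.

Let $f_j=\mathbb E_{O_j\sim S_j}\ell_j$. The density of $P$ with respect to $Q_i$ on $(\omega,\zeta,O_i,\Pi)$ is
$$F=\ell_0\prod_{j\ge1,\,j\ne i}f_j ,$$
which depends only on $(\omega_{-i},\Pi)$. For $0\le s\le s_0$, put
$$h_s=\mathbb E_{Q_i}[F\,|\,\zeta_{-i}(s),O_i,\Pi],\qquad\bar h_s=\mathbb E_{O_i\sim S_i}h_s .$$
The laws $Q_i$ and $Q$ agree on $(\zeta_{-i},O)$. Hence $\bar h_s$ is the density of $P$ with respect to $Q$ on $(\zeta_{-i}(s),\Pi)$. Given these two variables, the $P$-law of $O_i$ has density $h_s/\bar h_s$ with respect to $O_i\sim S_i$.

*Step 1: the largest scale.* We have $F=Z_1/f_i$, and (6) gives $\mathbb E_P[1/f_i]\le n^2$. By the invariant, Markov's inequality and (F4),
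$$F\le e^{2L},\qquad h_{s_0}\le e^{3L}, \tag{12}$$
with failure probability at most $n^3\delta$.

*Step 2: descent through the scales.* Put $L'=3L/s_0^2$. We prove, in decreasing order of $s\in\mathcal S$, that
$$h_s\le e^{L's^2} \tag{13}$$
with small failure probability. The case $s=s_0$ is (12).

Let $s\in\mathcal S\setminus\{s_0\}$ or $s=0$. Suppose that (12), and (13) at every larger scale, each fail with probability at most $\delta'\ge\delta$. Condition on $(\zeta_{-i}(s),O_i,\Pi)$. By (F4) and Markov's inequality, outside an event of probability $Cn\delta'\log n$, we have $h_s\ge e^{-J}$ and those conditional failure probabilities sum to at most $1/n$.

In this case, apply Lemma 5 to the function $F(\zeta_{-i}(s)+\cdot)/h_s$. Take $Y=\omega^\flat_{-i}$, the Brownian motion $\zeta_{-i}(s+\cdot)-\zeta_{-i}(s)$, and the times $s'-s$ for $s'\in\mathcal S$ with $s'>s$. The smallest time is $\max\{s,s_*\}$, and the variables $\Phi_l$ are the ratios $h_{s'}/h_s$. Since $s'-s\ge s'/2$, condition (9) holds with parameter $8L'$.

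To state the conclusion, define
$$\psi(\Xi)=\mathbb E_{\epsilon,g}\,F\big(\zeta_{-i}(s)+\Xi\epsilon+\sqrt{s_0-s}\,g\big),$$
where $g$ is standard Gaussian. This function does not depend on $O_i$, and $\mu_{O_i}\psi=h_s$. Lemma 5 gives
$$\mu_{O_i}\log\psi\ge\log h_s-\Delta,\qquad \Delta=C(\gamma+\gamma^2+1/n),\qquad\gamma=\frac{L\max\{s,s_*\}}{\sqrt D}.$$

By (12) and (F4), $\log(h_s/\bar h_s)\le2L+2J\le n/2$, with failure probability at most $3\delta'$. Now condition only on $(\zeta_{-i}(s),\Pi)$, and apply Lemma 4(b) to $\psi/\bar h_s$ on the regular cell $S_i$. We obtain
$$\log(h_s/\bar h_s)\le2\Delta+2/J, \tag{14}$$
with total failure probability at most $Cn\delta'\log n$.

If $s\in\mathcal S$, the invariant and (F4) give $\bar h_s\le e^JZ_s\le e^{2Ls^2}$. Therefore
$$\log h_s\le2Ls^2+C(1+L^2s^2/D)\le3Ls^2\le L's^2,$$
with failure probability at most $n^2\delta'$. There are $O(\log n)$ scales, so all these bounds fail with probability at most $e^{C\log^2n}\delta$.

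If $s=0$, then $\gamma\le CL\sqrt{J^3/(L_0n)}\le C/J$. Thus (14) gives $h_0/\bar h_0\le e^{C/J}$. The left side of (11) equals $\mathbb E_P[\mathbf 1_{\Pi\text{ live}}(1-\bar h_0/h_0)_+]$, which proves (11).

*Step 3: restoring the speaker's block.* Let $\tilde h_s=\mathbb E_{Q_i}[F\,|\,\zeta(s),O_i,\Pi]$. We claim that
$$\tilde h_s\le e^{CLs^2},\qquad s\in\mathcal S\cup\{1\}, \tag{15}$$
with failure probability at most $\delta''=e^{C\log^2n}\delta$.

Fix $(O_i,\Pi)$ and $s\le s_0$, and let $\eta'=\mathbb E_{Q_i}[\omega_{-i}|\zeta(s),O_i]$. Under $Q_i$, $\omega_{-i}$ is the sum of $\eta'$ and a Gaussian vector independent of $\zeta(s)$. Thus $\tilde h_s=\mathbb E_{Q_i}[F|\eta']$, and its conditional law under $P$ depends on $\eta'$ only through $\operatorname{Cov}(\eta')$.

By (7), the cross-covariance of $\omega_{-i}$ and $\zeta(s)$ has norm at most $Cs$, and $\operatorname{Cov}(\zeta(s))\succeq sI/2$. Hence $\operatorname{Cov}(\eta')\preceq C_2sI$ for a constant $C_2\ge1$.

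If $C_2s\le s_0$, choose $s'\in\mathcal S\cap[C_2s,2C_2s]$. On an extended space, a vector with the covariance of $\eta'$ can be realized as an independent summand of $\zeta_{-i}(s')$. Then (F4) gives
$$P(\tilde h_s>e^{x+J}\,|\,O_i,\Pi)\le P(h_{s'}>e^x\,|\,O_i,\Pi)+e^{-J},$$
and (13) proves (15). If $C_2s>s_0$, including the case $s=1$, use (12) and (F4) directly.

*Step 4: the new message.* The new transcript $\Pi'$ is a function of $(O_i,\Pi)$. Let $Z'_s$ be its likelihood ratios, and put
$$E=\{\Pi'\text{ live},\ Z'_s>e^{C_1Ls^2}\}.$$
Markov's inequality gives $Q(E)\le e^{-C_1Ls^2}$, and (15) gives $P(E)\le e^{CLs^2}Q_i(E)+\delta''$.

Under $Q_i$, given $O$, the vector $\zeta_i(s)/\sqrt s$ has the law $\nu_{O_i}$ of Lemma 3. The conditional law of $\zeta_{-i}(s)$ given $\zeta_i(s)$ is the same as under $Q$. Both statements also hold for $s=1$.

For each live $\Pi'$, apply Lemma 3 to $\phi(y)=Q(E\,|\,\zeta_i(s)=\sqrt s\,y,\Pi')$, using $\mathsf B_{r+1}\le nL$. Averaging by Jensen's inequality gives $Q_i(E)\le Ce^{CLs^2}(Q(E)+e^{-n})^c$. Since $C_1L\le n$,
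$$P(E)\le C\exp\big((C-cC_1)Ls^2\big)+\delta''\le e^{-J}+\delta''$$
when $C_1$ is large. ∎

### E. The Communication Lower Bound

**Theorem 2 (No few-round clustering below the threshold).** *In the model of Section II, suppose that $\mathsf{snr}<1$. There is a constant $C_0>1$, depending only on the fixed model parameters, with the following property. If*
$$b\ge n\log^5n\qquad\text{and}\qquad C_0^{R}\,b\le\frac{n^2}{\log^{20}n}, \tag{16}$$
*then the transcript laws of an $(R,b)$-protocol under any two partitions are at total variation distance $o(1)$, uniformly over protocols.*

*Proof.* First compare a single cluster with the partition into singletons. Fix all protocol randomness and the matrices $X_i$ of Section IV-B. These have the same law in both cases, and Lemma 1(a) holds for all $X_i$ with probability $1-o(1)$. Order the messages into $MR$ turns and augment the protocol.

Take $C_1\ge12$ large and $C_0=C_1^{2M}$. By (16), $MR=O(\log n)$ and $C_1^{MR}L_0\le\sqrt{L_0n/J^5}$. Induction with Lemma 6 shows that after $r<MR$ turns,
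$$\mathcal H\big(C_1^{r+1}L_0,\ 2e^{-J+Cr\log^2n}\big)$$
holds. The failure probability stays below $e^{-J/2}$ because $J=\log^4n$. Hence (11) holds at every turn.

Couple the transcripts under $P$ and $Q$ maximally, one turn at a time. Each augmented message is a function of the speaker's input and the preceding transcript. The probability of a disagreement or an abort is therefore at most $MR(C/J+e^{-b})=o(1)$. The law of $O$ under $P$ is within $O(1/n)$ of (5), which proves this case.

For a general partition, replace its clusters by singletons one at a time. The data outside the cluster being replaced are independent of the data inside it, so they can be fixed with the protocol randomness. The first case applies at each replacement, with $C_0$ the largest constant over cluster sizes. Every partition thus has a transcript law within $o(1)$ of that of the singleton partition. ∎

Shorter messages are covered by padding. Combining Theorems 1 and 2 gives the tradeoff.

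**Corollary 1 (Round complexity).** *In the model of Section II, restrict to partitions whose clusters have at least $m$ members, where $M\ge2m$. Suppose that $1/m<\mathsf{snr}<1$ and $n\log^5n\le b\le n^2/\log^{21}n$. The least number of rounds needed to recover every such partition with probability $2/3$ is $\Theta(\log(n^2/b))$.*

*Proof.* There are at least two admissible partitions. By Theorem 2, success requires $R\log C_0>\log(n^2/b)-20\log\log n\ge\frac1{21}\log(n^2/b)$. Theorem 1(b) gives the upper bound. ∎

**Remark 1 (The sample threshold).** With $n^{2-\varepsilon}$-bit messages and $o(\log n)$ rounds, the threshold for the family (1) is
$$N^\star=\frac{n}{\|\Gamma_0^{-1/2}\Gamma_1\Gamma_0^{-1/2}-I\|_F^2}$$
rollouts per system. Clustering is possible in one round if $\lim N/N^\star>1$, and impossible if $\lim N/N^\star<1$. For terminal states, $N^\star=n\lambda_2^2/(\lambda_1-\lambda_2)^2$, where $\lambda_1>\lambda_2$ are the population covariance eigenvalues. Allowing $O(\log n)$ rounds lowers the requirement by at least the factor $m$.

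**Remark 2 (Identification).** If $\mathsf{snr}<1$, any unit vector $\hat v$ computed by the server from $o(\log n)$ rounds of $n^{2-\varepsilon}$-bit messages satisfies $\langle\hat v,v_k\rangle\to0$ in probability. Otherwise, an additional system could report its empirical variance along $\hat v$. This would reveal, with nonvanishing advantage, whether it belongs to cluster $k$, contradicting Theorem 2.

The theorem also has a worst-case consequence that does not mention dynamics.

**Corollary 2 (Streaming spectral norm).** *Fix $\Lambda>1$ and $\varepsilon\in(0,1)$. Suppose that an algorithm reads the rows of a matrix with $n$ columns, keeps $n^{2-\varepsilon}$ bits between rows, and outputs with probability $2/3$ a number between the spectral norm and $\Lambda$ times that norm. Then it needs $\Omega(\log n)$ passes, even on matrices with $O_\Lambda(n)$ rows.*

*Proof.* Use as rows the vectors (2) of $M$ systems, with $p=1$, $\theta_1=4\Lambda^2$ and $\alpha=1/(2\theta_1^2)$. With a single cluster, the norm divided by $\sqrt{MN}$ is at least $\sqrt{1+\theta_1}-o_P(1)>2\Lambda$. With singleton clusters, the directions are asymptotically orthogonal. The same ratio is then at most $1+(M\alpha)^{-1/2}+\sqrt{\theta_1/M}+o_P(1)$, which is below $2$ for a large constant $M$. So the algorithm distinguishes these partitions. Sending its memory from system to system simulates a pass in $M$ rounds, and Theorem 2 applies. ∎

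## V. Conclusion

For a fixed number of Gaussian linear systems with one distinguished mode, one-shot eigenvector comparison attains the exact sample threshold among protocols with $n^{2-\varepsilon}$-bit messages and $o(\log n)$ rounds. Below that threshold, clustering requires nearly matrix-sized messages or logarithmically many rounds. The lower bound also applies to every class of dynamics that contains the family (1).

We have not determined the constant in the round complexity or removed the polylogarithmic factors. The critical case $\mathsf{snr}=1$, and a number of systems that grows with the dimension, also remain open.
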